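# Sampling Schemes for Lower Expectations: How Far Can Importance Sampling Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a better sampling scheme can help when importance sampling fails to estimate a lower expectation. Let $\delta$ be the amount by which importance sampling asymptotically underestimates the constant $1$. We prove that the least worst-case asymptotic bias, over all unbiased schemes with $k$ non-negatively weighted points per sample, lies between $\delta k^k/(k+1)^{k+1}$ and $\delta$. Both bounds are attained for every $k$. Hence a consistent scheme exists exactly when $\delta=0$, and we show that one without weights then exists as well. We also show that a counterexample to importance sampling from the literature defeats every scheme.

## 1 Introduction

A lower expectation $\underline{\mathrm E}(f)=\inf_{t\in T}\mathrm E^{P_t}(f)$ can be estimated by drawing a single sample $\omega_1,\dots,\omega_n$, adapting it to each distribution $P_t$, and minimising. This leads to
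$$
\hat{\underline{\mathrm E}}_n(f)=\inf_{t\in T}\frac1n\sum_{i=1}^n f_t(\omega_i),\tag{1}
$$
where $f_t$ has expectation $\mathrm E^{P_t}(f)$. Troffaes [9] and Decadt, De Cooman and De Bock [2] give sufficient conditions for this estimator to be consistent. The latter authors obtain the maps $f_t$ either by moving the sample points, as in inverse transform sampling, or by weighting them, as in importance sampling. They also construct a countable set of densities for which importance sampling is inconsistent.

Is that failure due to the method or to the set of densities? There are many other ways to move and weight points, and several dependent points can be used in each sample. We therefore ask which sets of densities admit *any* consistent scheme, and how small the bias can be made for the remaining sets.

Earlier work does not settle this. Talagrand [7] characterises the uniform law of large numbers for a given class of maps, and Vapnik and Chervonenkis do so for its one-sided version [11, Chapter 3]. Here the class is ours to design. The literature on simultaneous couplings does treat design problems, but with other objectives: Thorisson [8] makes a sequence of random variables eventually equal, and Angel and Spinka [1] control pairwise disagreement. We know of no earlier bound on the asymptotic bias of (1) that holds for all schemes.

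The answer depends on one number. For any central density $p$, let
$$
\delta=1-\lim_{n\to\infty}\inf_{t\in T}\frac1n\sum_{i=1}^n\frac{p_t(\omega_i)}{p(\omega_i)},
$$
where the $\omega_i$ are drawn from $p$. We measure the asymptotic bias in the worst case over all integrands $0\le f\le1$ and all subsets of $T$. For importance sampling it equals $\delta$. No scheme with one point per sample gets below $\delta/4$, and no scheme with $k$ points gets below $c_k\delta$, where
$$
c_k:=\frac{k^k}{(k+1)^{k+1}}=\max_{0\le\sigma\le1}\sigma(1-\sigma)^k.
$$

The paper is organised as follows. Section 2 fixes the setting and defines sampling schemes. Section 3 contains the results on bias and consistency. Section 4 gives examples, two of which show that the constants are optimal. The Conclusion lists what remains open. The proofs are collected in the Appendix.

## 2 Sampling Schemes

### 2.1 Notation and Setting

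A *model* is a countable family $\mathscr P=\{P_t:t\in T\}$ of distributions on $\mathbb R$ with densities $p_t$. Countability removes questions of measurability. It costs little, since every set of densities has a countable subset that is dense in total variation, and so has the same lower expectations for bounded maps. A *submodel* is a non-empty set $S\subseteq T$, and $\underline{\mathrm E}^S(f):=\inf_{t\in S}\mathrm E^{P_t}(f)$.

Let $P$ be a Borel probability measure on a Polish space $\Omega$. Let $\omega_1,\omega_2,\dots$ be independent samples from it, and write $\hat{\mathrm E}_n$ for the sample mean. A family of real Borel maps $h_t$ on $\Omega$ is *admissible* if it is uniformly bounded below and has bounded expectations. For such a family we put
$$
L_n(h_t):=\mathrm E\Big(\inf_{t\in T}\hat{\mathrm E}_n(h_t)\Big),\qquad L(h_t):=\sup_nL_n(h_t).
$$
The process $\inf_t\sum_{i\le n}h_t(\omega_i)$ is integrable and superadditive. Kingman's ergodic theorem [5] therefore gives $L_n(h_t)\to L(h_t)$ and
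$$
\inf_{t\in T}\hat{\mathrm E}_n(h_t)\to L(h_t)\quad\text{almost surely.}\tag{2}
$$

We also need the centred quantities
$$
\Delta_n(h_t):=-L_n(h_t-\mathrm Eh_t),\qquad \Delta(h_t):=\inf_n\Delta_n(h_t)\ge0.
$$
Thus $\Delta(h_t)$ is the almost sure limit of $\sup_t(\mathrm Eh_t-\hat{\mathrm E}_nh_t)$. The family is a *Glivenko–Cantelli class* if $\sup_t|\mathrm Eh_t-\hat{\mathrm E}_nh_t|\to0$ almost surely.

We write $L(h_t;S)$ and $\Delta(h_t;S)$ when $t$ is restricted to $S$, and we name the sampling distribution in a superscript where needed. In these notations, sets stand for their indicators.

### 2.2 General Schemes

**Definition 1.** A *$k$-point scheme* for $\mathscr P$ consists of a space $(\Omega,P)$ and Borel maps $X_{t,l}\colon\Omega\to\mathbb R$ and $W_{t,l}\colon\Omega\to[0,\infty)$, for $t\in T$ and $1\le l\le k$, such that
$$
f_t:=\sum_{l=1}^kW_{t,l}\,f(X_{t,l})
$$
has expectation $\mathrm E^{P_t}(f)$ for every $t$ and every bounded Borel map $f$. A *coupling* is a one-point scheme with all weights equal to $1$, so that $f_t=f(X_t)$ with $X_t\sim P_t$.

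Inverse transform sampling and independent sampling from each $P_t$ are couplings. Antithetic pairs, and stratified or Latin hypercube blocks of fixed size, are schemes with $k>1$. The points may differ for every $t$, and any dependence between them is allowed.

The standard form in [2] requires that $\mathrm E(f_t)=\mathrm E^{P_t}(f)$ and $\mathrm E(|f_t|)=\mathrm E^{P_t}(|f|)$. A linear assignment $f\mapsto f_t$ with these properties is a positive $L^1$-isometry, hence a weighted composition by Lamperti's theorem [6]. So the one-point schemes are just the linear instances of that standard form.

A scheme is *consistent for $f$ and $S$* if the estimator (1), with $t$ restricted to $S$, converges almost surely to $\underline{\mathrm E}^S(f)$. Its *worst-case bias* is
$$
\beta:=\sup_{0\le f\le1}\ \sup_{S}\big[\underline{\mathrm E}^S(f)-L(f_t;S)\big],
$$
where $f$ runs over Borel maps and $S$ over submodels. Since $L_n\le L$, a lower bound on $\beta$ also bounds the absolute bias at every finite sample size.

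### 2.3 Importance Sampling

A density $p$ is *central* if it is positive almost everywhere on $\bigcup_t\{p_t>0\}$. Importance sampling draws from the corresponding distribution $P$ and uses $f_t=fw_t$, where $w_t:=p_t/p$.

**Definition 2.** The *defect* of the model is $\delta:=1-L^P(w_t)\in[0,1]$.

By (2), this is the number from the Introduction.

## 3 Properties of Schemes

### 3.1 Bias

We first check that the defect is a property of the model alone, and that the constant $1$ is the hardest integrand for importance sampling.

**Theorem 3 (Importance sampling).** *The defect does not depend on the central density. For every central density, importance sampling has $\beta=\delta$.*

The next theorem is our main result.

**Theorem 4 (Lower bound).** *For every $k$-point scheme and every $\epsilon>0$, there are a closed set $C\subseteq\mathbb R$ and a submodel $S$ such that, for $f=\mathbb I_C$,*
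$$
L(f_t;S)\le\underline{\mathrm E}^S(f)-c_k\delta+\epsilon.
$$
*If $\mathscr P$ is totally bounded in total variation, one can take $S=T$.*

Total boundedness holds, for instance, when the densities come from a family that depends continuously on a parameter in a compact metric space. Every closed set has the form $\{g\le0\}$ for a smooth map $g$, so the bias already occurs for the failure events of reliability analysis.

The constant has a simple origin. A positive defect means that, by choosing $t$ after seeing the sample, one can take weight away from a prescribed point in each draw. The scheme may move that weight to at most $k$ other points. A random set of density $\sigma$ contains the first point and misses the others with probability at least $\sigma(1-\sigma)^k$. The work lies in making these choices simultaneously for all draws, and in finding one set that serves for all sample sizes.

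Weights have a drawback: the estimator need not be a coherent lower expectation, whereas for a coupling it always is. They can be removed at arbitrarily small cost.

**Theorem 5 (Couplings).** *For every $\epsilon>0$ there is a coupling with $\beta\le\delta+\epsilon$.*

Together with Propositions 9 and 10 below, these theorems give the following.

**Corollary 6.** *Let $\beta_k$ be the infimum of $\beta$ over all $k$-point schemes. Then*
$$
\frac{k^k}{(k+1)^{k+1}}\,\delta\ \le\ \beta_k\ \le\ \delta.
$$
*For each of the two bounds, there is a model with $\delta=1$ that attains it for all $k$.*

### 3.2 Consistency

We can now say when a consistent scheme exists.

**Theorem 7 (Consistency).** *The following statements are equivalent.*

1. *$\delta=0$.*
2. *Importance sampling, with any central density, is consistent for all bounded Borel maps $f\ge0$ and all submodels.*
3. *For some $k$, some $k$-point scheme is consistent for all indicators of closed sets and all submodels.*
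4. *There is a coupling such that $\{f(X_t):t\in T\}$ is a Glivenko–Cantelli class for every bounded Borel map $f$.*

*If $\mathscr P$ is totally bounded in total variation, it is enough to consider $S=T$ in statement 3.*

Statement 1 is one-sided, while statement 4 covers lower and upper expectations alike. The following result connects the two.

**Proposition 8.** *Let $A_t$, $t\in T$, be Borel subsets of $\Omega$ with $\Delta(A_t)=0$, and let $\epsilon>0$. Then there are Borel sets $B_t\subseteq A_t$, with $P(A_t\setminus B_t)\le\epsilon$, that form a Glivenko–Cantelli class.*

The one-sided theorem of Vapnik and Chervonenkis [11, Chapter 3] provides approximations from below whose entropy per sample is arbitrarily small. For countable classes of sets, Proposition 8 makes that entropy rate zero.

## 4 Examples

### 4.1 An Example Where Every Scheme Fails Completely

In [2, Section 4.2], the interval $[0,2]$ is cut into $2m$ equal pieces, and the indicator of the union of any $m$ of them is taken as a density. Let $\mathscr P_D$ be the resulting model, with $m$ ranging over $\mathbb N$. It is shown there that the importance sampling estimate is identically zero, so $\delta=1$. No other scheme does better.

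**Proposition 9.** *For every $k$-point scheme for $\mathscr P_D$ and every $\epsilon>0$, there is a closed set $C$ such that $\underline{\mathrm E}(\mathbb I_C)\ge1-\epsilon$ and, almost surely, $\hat{\underline{\mathrm E}}_n(\mathbb I_C)=0$ for all $n$. Hence $\beta_k=1$ for all $k$.*

### 4.2 An Example Where the Lower Bound Is Attained

Let $T=\mathbb N$ and $m_t:=2+\lfloor\log t\rfloor$. Expand $x\in[0,1]$ as $\sum_tx(t)/(m_1\cdots m_t)$, with digits $x(t)\in\{0,\dots,m_t-1\}$. Under the uniform distribution these digits are independent and uniform. Since $\sum_tm_t^{-n}=\infty$ for all $n$, any $n$ independent uniform points almost surely have a common zero digit at infinitely many positions. This use of independent events is standard in empirical process theory; see [3].

Consider the densities on $[0,1]$ given by
$$
p_t(x):=\frac{m_t}{m_t-1}\,\mathbb I_{\{x(t)\ne0\}}.\tag{3}
$$
They are bounded by $2$ and converge in $L^1$ to the uniform density. Nevertheless $\delta=1$, by the observation above.

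**Proposition 10.** *For the model (3), $\beta_k=c_k$ for all $k$.*

### 4.3 Two Examples of Consistency

With the same digits, let $p_t(x):=1-1/m_t+\mathbb I_{\{x(t)=0\}}$ on $[0,1]$. Now $\delta=0$, because $p_t\ge1-1/m_t$ and finitely many indices cannot create a defect. With the uniform central density, however, $\sup_t\hat{\mathrm E}_n(w_t)=2$ almost surely. So the weights are not a Glivenko–Cantelli class, and importance sampling is inconsistent for $f=-1$. Theorem 7 still supplies a coupling that is consistent for all bounded Borel maps.

Next, take the uniform distributions on all subintervals of $[0,1]$ with rational endpoints. Here $\delta=1$, and $\underline{\mathrm E}(f)$ is the essential infimum of $f$ on $[0,1]$. For any coupling, the estimator is almost surely at least this essential infimum, so it is consistent for $S=T$. Submodels therefore cannot be omitted from Theorems 4 and 7 without some assumption such as total boundedness.

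## 5 Conclusion

We have compared importance sampling with all schemes that use a bounded number of non-negatively weighted points per sample. Its worst-case bias is its error on the constant $1$. A $k$-point scheme can reduce that bias by at most the factor $(k+1)^{k+1}/k^k$, and this factor is optimal. So when importance sampling fails on the constant $1$, no scheme is consistent for all events and submodels. When it succeeds, even a coupling is.

These results do not cover signed weights, self-normalised estimators, or estimators that minimise over a subset of $T$ that grows with $n$. The couplings we construct establish existence, and we make no claim about their computational cost. It also remains open which models that are not totally bounded admit a scheme that is consistent for $S=T$ alone.

## Appendix A. Proofs

Throughout, we may assume that $\epsilon<1$.

### A.1 Calculation Rules

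**Lemma 11.** *Let $(h_t)$ be admissible.*

(i) *If $T$ is the union of finitely many submodels $S$, then $L(h_t)=\min_SL(h_t;S)$ and $\Delta(h_t)=\max_S\Delta(h_t;S)$.*

(ii) *$L(h_t)\le L(\mathrm E(h_t\mid Z))$ for every random element $Z$ on $\Omega$.*

(iii) *If all $h_t$ vanish outside a set $D$ with $P(D)>0$, then $L^P(h_t)=P(D)L^{P(\cdot\mid D)}(h_t)$, and likewise for $\Delta$.*

(iv) *For every Borel map $F\colon\Omega\to[0,1]$ and every bounded family of constants $d_t$,*
$$
L\big(Fh_t+\mathrm E((1-F)h_t)+d_t\big)\ge L(h_t+d_t).
$$
*In particular, $\Delta(Fh_t)\le\Delta(h_t)$.*

(v) *$\Delta(h_t)=\sup_S\,[\inf_{t\in S}\mathrm Eh_t-L(h_t;S)]$. Hence $\beta=\sup_{0\le f\le1}\Delta(f_t)$ for every scheme.*

**Proof.** Statement (i) follows from (2). For (ii), condition on $Z(\omega_1),\dots,Z(\omega_n)$; the conditional expectation of an infimum is at most the infimum of the conditional expectations. For (iii), the samples that fall in $D$ are independent with distribution $P(\cdot\mid D)$ and have limiting frequency $P(D)$, so (2) applies to them.

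For (iv), adjoin an independent uniform variable $V$ on $[0,1]$, and let $D:=\{V\le F\}$. We may assume that $\Pr(D^c)>0$. Apply (ii) to $h_t+d_t$, with a $Z$ that reveals $(\omega,V)$ on $D$ and is constant on $D^c$. This gives the family
$$
\mathbb I_Dh_t+\frac{\mathbb I_{D^c}}{\Pr(D^c)}\,\mathrm E((1-F)h_t)+d_t.
$$
The sample mean of the fraction tends to $1$, so replacing the fraction by $1$ does not change $L$. Now apply (ii) again, with $Z=\omega$. The particular case is $d_t=-\mathrm Eh_t$.

In (v), the inequality $\ge$ is immediate from (2). For the converse, split $T$ into finitely many parts on which $\mathrm Eh_t$ varies by at most $\epsilon$, and use (i). ∎

### A.2 Proof of Theorem 3

**Lemma 12.** *Let $p$ be central, and let $Q$ be any distribution with a density $q$. Then $L^Q(p_t/q;S)\le L^P(w_t;S)$ for every submodel $S$.*

**Proof.** For $c>0$, let $D:=\{0<q\le cp\}$. Take $Y\sim P$ and an independent uniform $V$, and let $G:=\{Y\in D,\ V\le q(Y)/(cp(Y))\}$. Then $\Pr(G)=Q(D)/c$. If this is positive, the distribution of $Y$ given $G$ is $Q(\cdot\mid D)$. Lemma 11(iii), used twice, and Lemma 11(ii) with $Z=Y$ give
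$$
L^Q(\mathbb I_Dp_t/q;S)=L\big(c\,\mathbb I_G\,p_t(Y)/q(Y);S\big)\le L^P(\mathbb I_Dw_t;S)\le L^P(w_t;S).
$$
The outer inequality is trivial if $Q(D)=0$. At $Q$-almost every point, $\mathbb I_Dp_t/q=p_t/q$ for all $t$ once $c$ is large. Monotone convergence therefore gives $L_n^Q(p_t/q;S)\le L^P(w_t;S)$ for every $n$. ∎

**Proof of Theorem 3.** Applying Lemma 12 to two central densities, in both orders, shows that they give the same defect. For $0\le f\le1$, Lemma 11(iv) gives $\Delta(fw_t)\le\Delta(w_t)=\delta$, with equality for $f=1$. Now use Lemma 11(v). ∎

### A.3 Proof of Theorem 4

We need two lemmas. The first says that values seen at typical points and values seen on the sample can be combined freely. It is related to the shattering theorems in [7] and [11, Chapter 3], and the limits in it are Young measures.

Let $K$ be a compact metric space and let $\phi_t\colon\Omega\to K$ be Borel maps. Write $\kappa^t$ and $\hat\kappa^t_n$ for the images, under $\omega\mapsto(\omega,\phi_t(\omega))$, of $P$ and of the empirical measure $\hat P_n$. For a measure $\kappa$ on $\Omega\times K$, write $\kappa_\omega$ for its conditional distribution given $\omega$.

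**Lemma 13.** *Fix submodels $T_1\supseteq T_2\supseteq\cdots$ and a countable collection $\mathscr D$ of Borel subsets of $\Omega$. Almost every sample sequence has the following property. Whenever $t_r\in T_r$ and $n_r\to\infty$, the sequences $\kappa^{t_r}$ and $\hat\kappa^{t_r}_{n_r}$ are tight. Any weak limits $\kappa$ and $\hat\kappa$ along a common subsequence have first marginal $P$ and satisfy:*

(i) *$\hat\kappa(D\times V)\le\liminf\hat\kappa^{t_r}_{n_r}(D\times V)$ along that subsequence, for all $D\in\mathscr D$ and all open $V\subseteq K$;*

(ii) *for all $r$ and $n$, and $P^n$-almost all $(x_1,\dots,x_n)\in\Omega^n$,*
$$
\prod_{i=1}^n\big(\operatorname{supp}\kappa_{x_i}\cup\operatorname{supp}\hat\kappa_{x_i}\big)\subseteq\operatorname{cl}\{(\phi_t(x_1),\dots,\phi_t(x_n)):t\in T_r\}.
$$

**Proof.** For all $r$ and $n$, and each $V$ in a countable base of $K^n$, let $N\subseteq\Omega^n$ be the set of tuples for which no $t\in T_r$ has $(\phi_t(x_i))_{i\le n}\in V$. For each such $N$, choose a sequence of open sets $G\supseteq N$ with $P^n(G\setminus N)\to0$. Do the same for each $D\in\mathscr D$.

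Put $Q_m:=(P+\hat P_m)/2$. Almost surely, $\hat P_m\to P$ weakly, and $Q_m^n(H)\to P^n(H)$ for each of the countably many differences $H$ just chosen. To see the latter, expand $Q_m^n$ and apply the strong law for U-statistics with bounded kernels; the terms with repeated indices contribute $O(1/m)$. Fix such a sample sequence. Tightness and the claim about marginals are then clear.

For (i), the portmanteau theorem gives
$$
\hat\kappa(D\times V)\le\hat\kappa(G\times V)\le\liminf\hat\kappa^{t_r}_{n_r}(D\times V)+P(G\setminus D).
$$

For (ii), let $\nu_j:=(\kappa^{t_j}+\hat\kappa^{t_j}_{n_j})/2$ and $\nu:=(\kappa+\hat\kappa)/2$. The measure $\nu_j$ has first marginal $Q_{n_j}$ and is carried by the graph of $\phi_{t_j}$. Hence $\nu_j^n(N\times V)=0$ for $j\ge r$, and along the subsequence
$$
\nu^n(N\times V)\le\liminf_j\nu_j^n(G\times V)\le\lim_jQ_{n_j}^n(G\setminus N)=P^n(G\setminus N).
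$$
So $\nu^n(N\times V)=0$. For almost every tuple, $\bigotimes_i\nu_{x_i}$ therefore vanishes on every basic open set that misses the closure in (ii). Its support, which is the product in (ii), lies in that closure. ∎

For $h>0$ and $\eta\in(0,1)$, let $O(h,\eta)$ be the random open set formed by keeping each interval $(mh,(m+1)h)$, $m\in\mathbb Z$, independently with probability $\eta$. For each $t$, the variable $P_t(O(h,\eta))$ has mean $\eta$, and its variance tends to zero as $h\to0$.

**Lemma 14.** *Let $\Xi_t$, $t\in S$, be random subsets of $\mathbb R$ with at most $N$ points each, such that no fixed point lies in any of them with positive probability. Suppose that, almost surely, no finite set meets all the $\Xi_t$. Then for all $\eta,\epsilon\in(0,1)$ there is a finite set $F\subseteq S$ such that, for all small enough $h$, an independent $O(h,\eta)$ includes some $\Xi_t$ with $t\in F$, with probability at least $1-\epsilon$.*

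**Proof.** Choose $R$ with $(1-\eta^N)^R\le\epsilon/3$. Almost surely, we can successively pick $R$ indices whose sets are pairwise disjoint; an empty set may be repeated. For a large enough finite $F$, this can be done within $F$ with probability at least $1-\epsilon/3$. For small $h$, with probability at least $1-2\epsilon/3$, these sets are moreover more than $h$ apart and avoid $h\mathbb Z$. They are then covered independently, each with probability at least $\eta^N$. ∎

**Proof of Theorem 4.** We may assume that $\delta>0$, so $T$ is infinite.

*Step 1: encoding the scheme.* On $\{W_{t,l}>0\}$, the point $X_{t,l}$ almost surely avoids any given Lebesgue null set. Elsewhere we may replace it by an adjoined uniform variable. So we may assume that all the $X_{t,l}$ have densities. List them as $Z_1,Z_2,\dots$, and call $j$ *new* at $\omega$ if $Z_j(\omega)$ differs from all earlier values in the list.

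Let $K:=[0,\infty]^{\mathbb N}$. Define $\phi_t(\omega)\in K$ by
$$
\phi_t(\omega)_j:=\sum_{l}W_{t,l}(\omega)\,\mathbb I_{\{X_{t,l}(\omega)=Z_j(\omega)\}}
$$
if $j$ is new at $\omega$, and $\phi_t(\omega)_j:=0$ otherwise. For $e\in K$ and $A\subseteq\mathbb R$, put $|e|:=\sum_je_j$ and $e(A):=\sum_{j:Z_j\in A}e_j$, suppressing the dependence on $\omega$. Then $f_t=\phi_t(A)$ for $f=\mathbb I_A$. Each $\phi_t(\omega)$ has at most $k$ non-zero coordinates, all of them new. The same holds for every limit of such vectors.

*Step 2: localising the defect.* Let $\mathscr I_m$ be the finite collection of closed intervals into which the points $i/m$, $|i|\le m^2$, cut the real line. The probability measures on $\Omega\times K$ with first marginal $P$ form a compact metrisable space. Hence the points
$$
\theta_t:=\Big(\kappa^t,\ (P_t(I))_{I\in\bigcup_m\mathscr I_m}\Big)
$$
lie in a compact metric space. By repeated use of Lemma 11(i), we find $T_1\supseteq T_2\supseteq\cdots$ such that $L^P(w_t;T_r)=1-\delta$ for importance sampling, and $\{\theta_t:t\in T_r\}$ has diameter at most $1/r$. These sets shrink to a point $(\kappa,\mu)$, and $\sum_{I\in\mathscr I_m}\mu(I)=1$ for every $m$.

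*Step 3: finding $k+1$ attainable weight vectors.* The map $e\mapsto|e|$ is lower semicontinuous and $\mathrm E|\phi_t|=1$, so $\int|e|\,\mathrm d\kappa\le1$. The measure $\kappa$ is carried by the closed set of vectors with at most $k$ non-zero coordinates. By measurable selection, there is a Borel map $a$ with $a(\omega)\in\operatorname{supp}\kappa_\omega$ almost surely and $\mathrm E|a|\le1$. Choose, measurably, distinct indices $j_1(\omega),\dots,j_k(\omega)$ that include all the non-zero coordinates of $a(\omega)$.

On $\Omega\times\{1,\dots,k\}$, with an independent uniform second coordinate, define
$$
h_t(\omega,l):=k\,\phi_t(\omega)_{j_l(\omega)},\qquad Z(\omega,l):=Z_{j_l(\omega)}(\omega).
$$
The variable $Z$ has a density $q$, because it is selected from countably many variables that have densities. For bounded Borel $u\ge0$,
$$
\mathrm E(h_t\,u(Z))=\mathrm E\sum_l(\phi_t)_{j_l}u(Z_{j_l})\le\mathrm E\sum_j(\phi_t)_ju(Z_j)=\int up_t.
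$$
So $\mathrm E(h_t\mid Z)\le p_t(Z)/q(Z)$. Lemmas 11(ii) and 12 give $L(h_t;T_r)\le1-\delta$ for all $r$.

Apply Lemma 13 on this product space, with $\phi_t$ ignoring $l$, and with $\mathscr D$ consisting of the sets $D_j:=\{(\omega,l):j_l(\omega)=j\}$. Fix a sample sequence as in that lemma, for which (2) also holds for $(h_t)$ on every $T_r$. Choose $n_r\to\infty$ and $t_r\in T_r$ with $\hat{\mathrm E}_{n_r}(h_{t_r})\le1-\delta+1/r$, and pass to limits along a subsequence. By Step 2, the first limit has conditional distributions $\kappa_\omega$. For the second, Lemma 13(i) and Fatou's lemma give
$$
\int k\,e_{j_l(\omega)}\,\mathrm d\hat\kappa=k\sum_j\int_0^\infty\hat\kappa\big(D_j\times\{e_j>u\}\big)\,\mathrm du\le1-\delta.
$$
We can therefore select $b^l(\omega)\in\operatorname{supp}\hat\kappa_{(\omega,l)}$ measurably, so that
$$
\mathrm E\sum_lb^l_{j_l}\le1-\delta.\tag{4}
$$

Every value of $l$ has positive probability, so Lemma 13(ii) yields the following.

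(∗) For all $r$ and $n$, almost every $(\omega_1,\dots,\omega_n)$, and every choice of $e^i\in\{a(\omega_i),b^1(\omega_i),\dots,b^k(\omega_i)\}$, the tuple $(e^1,\dots,e^n)$ lies in the closure of $\{(\phi_t(\omega_i))_{i\le n}:t\in T_r\}$.

In particular, $a$ and the $b^l$ almost surely have at most $k$ non-zero coordinates, all of them new.

*Step 4: a random event.* Let $\sigma:=1/(k+1)$. Form a closed set $A$ by keeping each $I\in\mathscr I_m$ independently with probability $\sigma$, and let $\mu(A)$ be the sum of $\mu(I)$ over the intervals kept. From now on, expectations also average over the random sets. Put
$$
g_A:=\min\{a(A),b^1(A),\dots,b^k(A)\}.
$$
Let $\Lambda$ be the set of those $l$ for which $a_{j_l}>b^l_{j_l}$, $Z_{j_l}\in A$, and $Z_j\notin A$ for all $j\ne j_l$ with $b^l_j>0$. For $l\in\Lambda$ we have $g_A\le b^l_{j_l}$. Hence, whether or not $\Lambda$ is empty,
$$
a(A)-g_A\ge\sum_{l\in\Lambda}\big(a_{j_l}-b^l_{j_l}\big).
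$$

Suppose that $a_{j_l}>b^l_{j_l}$ at $\omega$. The at most $k$ points that $A$ must miss all differ from $Z_{j_l}$, because the indices involved are new. For almost every such $\omega$ and all large $m$, the event $l\in\Lambda$ thus has probability at least $\sigma(1-\sigma)^k=c_k$. By Fatou's lemma and (4),
$$
\liminf_{m\to\infty}\mathrm E(a(A)-g_A)\ge c_k\,\mathrm E\sum_l\big(a_{j_l}-b^l_{j_l}\big)^+\ge c_k(\mathrm E|a|-1+\delta).
$$
Now $\mathrm Ea(A)=\sigma\mathrm E|a|$, $\sigma\ge c_k$ and $\mathrm E|a|\le1$. So we can fix $m$ such that
$$
\mathrm Eg_A\le\sigma-c_k\delta+\epsilon.\tag{5}
$$
Then fix $r$ such that $\sum_{I\in\mathscr I_m}|P_t(I)-\mu(I)|\le\epsilon$ for all $t\in T_r$.

*Step 5: removing excess weight.* Convergence in $K$ does not control weight that escapes to coordinates with large indices. We neutralise it by cutting small holes in $A$.

Fix $n$, and take a sample independent of $A$. Let $e^i$ be the first vector that attains the minimum in $g_A(\omega_i)$. For $t\in T_r$, let
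$$
\Xi_t:=\{Z_j(\omega_i):i\le n,\ \phi_t(\omega_i)_j>e^i_j+\epsilon/k\}.
$$
This set has at most $nk$ points. A finite subset of $\mathbb R$ contains $Z_j(\omega_i)$ for only finitely many pairs $(i,j)$ with $j$ new at $\omega_i$. By (∗), it is therefore disjoint from some $\Xi_t$.

Apply Lemma 14 with $\eta_n:=2^{-n}\epsilon$. We obtain a finite set $F_n\subseteq T_r$ and a random set $O_n=O(h_n,\eta_n)$ such that the event
$$
G_n:=\{\Xi_t\subseteq O_n\text{ for some }t\in F_n\}
$$
has probability at least $1-\epsilon$. Taking $h_n$ small, we also ensure that $\mathrm E\max_{t\in F_n}P_t(O_n)\le2\eta_n$. Choose the $O_n$ independent of each other, of $A$ and of the sample. Put
$$
O:=\bigcup_nO_n,\qquad C:=A\setminus O,\qquad f:=\mathbb I_C.
$$
The set $C$ is closed.

On $G_n$, let $\tau$ be the first index in $F_n$ with $\Xi_\tau\subseteq O_n$. Both $G_n$ and $\tau$ are independent of the $O_{n'}$ with $n'\ne n$, so
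$$
\mathrm E(\mathbb I_{G_n}P_\tau(O))\le2\eta_n+\sum_{n'\ne n}\eta_{n'}\le2\epsilon.
$$
On $G_n$, each of the at most $k$ non-zero terms of $f_\tau(\omega_i)=\phi_\tau(\omega_i)(C)$ is at most the corresponding $e^i_j+\epsilon/k$. Hence $f_\tau(\omega_i)\le g_A(\omega_i)+\epsilon$, and
$$
\Gamma_n:=\sup_{t\in T}\big(P_t(C)-\hat{\mathrm E}_nf_t\big)\ge\mu(A)-P_\tau(O)-\hat{\mathrm E}_ng_A-2\epsilon\quad\text{on }G_n.
$$
Since $\mathrm E(\mathbb I_{G_n}\mu(A))\ge\sigma-\epsilon$, inequality (5) gives $\mathrm E\Gamma_n^+\ge c_k\delta-6\epsilon$.

For every fixed $C$, we have $\Gamma_n^+\le1$ and $\Gamma_n^+\to\Delta(f_t)$ almost surely. Bounded convergence gives
$$
\mathrm E\,\Delta(f_t)\ge c_k\delta-6\epsilon.\tag{6}
$$
So some realisation of $C$ has $\Delta(f_t)\ge c_k\delta-6\epsilon$. As $\epsilon$ is arbitrary, Lemma 11(v) proves the first assertion.

*Step 6: totally bounded models.* For each $t$, $P_t(A)\to\sigma$ in mean as $m\to\infty$, and $P_t(O(h,\eta))\to\eta$ in mean as $h\to0$. Using finite nets in total variation, we can choose $m$ and the $h_n$ above so that also
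$$
\mathrm E\sup_{t\in T}|P_t(A)-\sigma|\le\epsilon,\qquad \mathrm E\sup_{t\in T}P_t(O_n)\le2\eta_n.
$$
The oscillation $\sup_tP_t(C)-\inf_tP_t(C)$ then has expectation at most $4\epsilon$. The difference $\underline{\mathrm E}(f)-L(f_t)$ is at least $\Delta(f_t)$ minus this oscillation. By (6), it is at least $c_k\delta-10\epsilon$ for some realisation of $C$. ∎

### A.4 Proof of Theorem 5

Fix a central distribution $P$. Let $\lambda_M$ be the product of $P$ and the uniform distribution on $[0,M]$, and let $H_t:=\{(y,u):0\le u<w_t(y)\}$.

**Lemma 15.** *We have $M\,L^{\lambda_M}(H_t)\ge L^P(w_t\wedge M)$, and the right-hand side tends to $1-\delta$ as $M\to\infty$.*

**Proof.** Let $(Y_i,U_i)$ be samples from $\lambda_M$. Apply Lemma 13 to the $Y_i$, with $K=[0,M]$, $\phi_t=w_t\wedge M$ and $T_r=T$. Fix a sample sequence as in that lemma, for which also the empirical measures tend to $\lambda_M$ and (2) holds for $(H_t)$.

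Choose $t_r$ with $\hat{\mathrm E}_r(H_{t_r})\to L^{\lambda_M}(H_t)$. Along a subsequence, the measures $\kappa^{t_r}$ converge, and the empirical distributions of $(Y_i,U_i,\phi_{t_r}(Y_i))_{i\le r}$ converge to some $\rho$. The $(y,u)$-marginal of $\rho$ is $\lambda_M$, and its $(y,e)$-marginal is the limit $\hat\kappa$. Let $g(y):=\min\operatorname{supp}\hat\kappa_y$, so that $e\ge g(y)$ holds $\rho$-almost surely. By the portmanteau theorem,
$$
L^{\lambda_M}(H_t)\ge\rho(u<e)\ge\lambda_M(u<g(y))=\mathrm E^P(g)/M.
$$
Lemma 13(ii) gives $\inf_t\hat{\mathrm E}_n\phi_t\le\hat{\mathrm E}_ng$ almost surely, so $L^P(\phi_t)\le\mathrm E^P(g)$. This proves the inequality.

For the limit, note that $\inf_t\hat{\mathrm E}_n(w_t\wedge M)\ge\min\{\inf_t\hat{\mathrm E}_nw_t,\ M/n\}$. Hence $L_n(w_t\wedge M)\uparrow L_n(w_t)$ for each $n$, and we take the supremum over $n$. ∎

The next lemma uses the density-point idea from measure-theoretic proofs of removal lemmas [4]. Let $\pi_1,\pi_2,\dots$ be successively finer finite partitions that generate the Borel sets of $\Omega$.

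**Lemma 16.** *Let $A_t\subseteq\Omega$ be Borel sets, let $d_t$ be a bounded family of constants, and let $\eta\in(0,1)$. Let $U_t^m$ be the union of the cells $J\in\pi_m$ with $P(J\setminus A_t)<\eta P(J)$. Then $P(U_t^m\setminus A_t)\le\eta$, and for every $n$,*
$$
\lim_{m\to\infty}L_n(\mathbb I_{A_t\cap U_t^m}+d_t)=L_n(\mathbb I_{A_t}+d_t).
$$

**Proof.** The first claim is clear. We can split $T$ into finitely many parts on which $d_t$ is nearly constant. So it suffices to show that, for each submodel $S$, almost surely
$$
\inf_{t\in S}\hat{\mathrm E}_n(A_t\cap U_t^m)=\inf_{t\in S}\hat{\mathrm E}_n(A_t)\quad\text{for all large }m.
$$

For $I\subseteq\{1,\dots,n\}$, let $N_I$ be the set of samples for which no $s\in S$ satisfies $\omega_i\notin A_s$ for all $i\in I$. For $I'\subseteq I$, let $\chi^m_{I,I'}$ be the probability of landing in $N_I$ when the coordinates in $I'$ are redrawn independently, each from $P$ conditioned on its cell in $\pi_m$. By martingale convergence, $\chi^m_{I,I'}\to\mathbb I_{N_I}$ almost surely. So for large $m$, all these finitely many differences are smaller than $\eta^n$ in absolute value.

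For such an $m$ and any $t\in S$, take $I:=\{i:\omega_i\notin A_t\cap U_t^m\}$ and $I':=\{i:\omega_i\notin U_t^m\}$. After redrawing, all coordinates in $I$ lie outside $A_t$ with probability at least $\eta^n$. Hence $\chi^m_{I,I'}\le1-\eta^n$, and the sample is not in $N_I$. This gives an $s\in S$ with $\hat{\mathrm E}_n(A_s)\le\hat{\mathrm E}_n(A_t\cap U_t^m)$. The opposite inequality between the infima is trivial. ∎

**Proof of Theorem 5.** By Lemma 15, there are $M\ge2$ and $n$ with $M\,L_n^{\lambda_M}(H_t)>1-\delta-\epsilon$. Lemma 16, with $\eta=\epsilon/M$, gives sets $U_t$ from a finite collection such that, for $B_t:=H_t\cap U_t$,
$$
\lambda_M(U_t)\le(1+\epsilon)/M,\qquad M\,L^{\lambda_M}(B_t)>1-\delta-\epsilon.
$$
Since $\lambda_M$ is atomless, we can enlarge the $U_t$ to sets $V_t$ of measure exactly $(1+\epsilon)/M$, still from a finite collection.

For each $V$ in that collection, draw $\xi^V=(Y^V,U^V)$ from $\lambda_M(\cdot\mid V)$. If $\xi^{V_t}\in B_t$, put $X_t:=Y^{V_t}$. Because $B_t\subseteq H_t$, this contributes a measure of at most $P_t/(1+\epsilon)$ to the distribution of $X_t$. Otherwise, draw $X_t$ independently from the normalised remainder of $P_t$. This defines a coupling.

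Fix $V$, and let $S:=\{t:V_t=V\}$ and $v_t:=\mathbb I_{B_t}(\xi^V)$. By Lemma 11(iii), $L(v_t;S)\ge(1-\delta-\epsilon)/(1+\epsilon)$. Let $0\le f\le1$ and $F:=f(Y^V)$. For $t\in S$ we have $f_t\ge Fv_t$ and $1-f_t\ge(1-F)v_t$, so
$$
f_t+1-\mathrm Ef_t\ge Fv_t+\mathrm E((1-F)v_t).
$$
Lemma 11(iv) gives $\Delta(f_t;S)\le1-L(v_t;S)\le\delta+2\epsilon$. By Lemma 11(i) and (v), $\beta\le\delta+2\epsilon$. ∎

### A.5 Proof of Proposition 8

Let $\epsilon_j:=2^{-j-1}\epsilon$ and $A_t^0:=A_t$. Suppose that $\Delta(A_t^{j-1})=0$, and choose $n_j$ with $\Delta_{n_j}(A_t^{j-1})\le\epsilon_j$. Apply Lemma 16 with $\eta=\epsilon_j$ and $d_t=-P(A_t^{j-1})$. It gives sets $U_{t,j}$ from a finite collection, with $P(U_{t,j}\setminus A_t^{j-1})\le\epsilon_j$, such that $A_t^j:=A_t^{j-1}\cap U_{t,j}$ satisfies
$$
\mathrm E\sup_t\big(P(A_t^{j-1})-\hat{\mathrm E}_n(A_t^j)\big)\le\Delta_n(A_t^{j-1})+\epsilon_j\quad\text{for }n\in\{n_1,\dots,n_j\}.\tag{7}
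$$
Group the indices according to the set $U_{t,j}$. Lemma 11(i) and (iv) then show that $\Delta(A_t^j)=0$, so the construction can continue.

Let $B_t:=\bigcap_jA_t^j$. Taking $n=n_j$ in (7) gives $P(A_t^{j-1}\setminus A_t^j)\le2\epsilon_j$. Hence $P(A_t^{j-1}\setminus B_t)\le4\epsilon_j$, and in particular $P(A_t\setminus B_t)\le\epsilon$.

Inequality (7) also gives $\Delta_{n_i}(A_t^j)\le\Delta_{n_i}(A_t^{j-1})+\epsilon_j$ for $j\ge i$, so $\Delta_{n_i}(A_t^j)\le3\epsilon_i$. Letting $j\to\infty$, Fatou's lemma yields $\Delta_{n_i}(B_t)\le3\epsilon_i$. Thus $\Delta(B_t)=0$.

For the other side, $B_t\subseteq U_{t,j}$ and $P(U_{t,j}\setminus B_t)\le5\epsilon_j$. For fixed $j$ there are only finitely many sets $U_{t,j}$, so the strong law gives
$$
\limsup_n\sup_t\big(\hat{\mathrm E}_n(B_t)-P(B_t)\big)\le5\epsilon_j\quad\text{almost surely.}
$$
Since $j$ is arbitrary, $(B_t)$ is a Glivenko–Cantelli class. ∎

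### A.6 Proof of Theorem 7

Theorem 3 gives $1\Rightarrow2$. The implications $2\Rightarrow3$ and $4\Rightarrow3$ are immediate. Theorem 4 gives $3\Rightarrow1$ and the final assertion. It remains to prove $1\Rightarrow4$.

We use a special case of the preservation theorem of van der Vaart and Wellner [10]. If $\Phi_1,\dots,\Phi_d$ are uniformly bounded Glivenko–Cantelli classes and $\psi\colon\mathbb R^d\to\mathbb R$ is continuous, then $\{\psi(\varphi_1,\dots,\varphi_d):\varphi_i\in\Phi_i\}$ is a Glivenko–Cantelli class.

For integers $m\ge0$, let $A_{t,m}:=\{(y,u)\in\mathbb R\times[0,1]:m+u<w_t(y)\}$. This is a translate of a strip of $H_t$. For integers $M>m$, Lemmas 11(iii), 11(iv) and 15 give
$$
\Delta^{\lambda_1}(A_{t,m})\le M\,\Delta^{\lambda_M}(H_t)\le1-M\,L^{\lambda_M}(H_t)\le1-L^P(w_t\wedge M).
$$
The right-hand side tends to $\delta=0$ as $M\to\infty$, so $\Delta^{\lambda_1}(A_{t,m})=0$. Moreover,
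$$
\sum_{m<M}\lambda_1(A_{t,m})=\mathrm E^P(w_t\wedge M)\ge L^P(w_t\wedge M),
$$
so this sum tends to $1$ uniformly in $t$.

For each $m$, apply Proposition 8 with $\epsilon=1/2,1/3,\dots$, and make the resulting subsets of $A_{t,m}$ disjoint by removing from each the earlier ones. By preservation, each new family is a Glivenko–Cantelli class. Enumerate all these families, for all $m$, as $(B_{t,j})_{t\in T}$ with $j\in\mathbb N$. Then
$$
\sum_j\lambda_1\big(B_{t,j}\cap(D\times[0,1])\big)=P_t(D)\tag{8}
$$
for all Borel sets $D$, and $\gamma_J:=\sup_t\sum_{j>J}\lambda_1(B_{t,j})\to0$ as $J\to\infty$.

We now use rejection sampling with common proposals, as in [1, Section 2.1], but separately for each piece. Let $V$ be uniform on $[0,1]$, and let $\xi_r=(Y_r,U_r)\sim\lambda_1$ for $r\ge1$, all independent. For each $t$, cut $[0,1]$ into consecutive intervals $I_{t,j}$ of lengths $\lambda_1(B_{t,j})$. If $V\in I_{t,j}$, put $X_t:=Y_r$ for the first $r$ with $\xi_r\in B_{t,j}$. By (8), $X_t\sim P_t$.

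For $0\le f\le1$, the maps
$$
h_t:=\sum_{j\le J}\sum_{r\le R}\mathbb I_{I_{t,j}}(V)\,f(Y_r)\,\mathbb I_{B_{t,j}}(\xi_r)\prod_{s<r}\big(1-\mathbb I_{B_{t,j}}(\xi_s)\big)
$$
form a Glivenko–Cantelli class, by preservation and the classical theorem for intervals. We have $h_t\le f(X_t)$. Since $x(1-x)^R\le1/R$ on $[0,1]$, we also have $\mathrm E(f(X_t)-h_t)\le\gamma_J+J/R$. So $\Delta(f(X_t))\le\gamma_J+J/R$, which can be made arbitrarily small. Applying this to both $f$ and $1-f$, and rescaling, proves statement 4. ∎

### A.7 Proof of Proposition 9

Fix $n$, and let $\Xi_t:=\{X_{t,l}(\omega_i):i\le n,\ W_{t,l}(\omega_i)>0\}$. By unbiasedness, almost surely $\Xi_t\subseteq\{p_t>0\}$, and $\Xi_t$ avoids any given point. For every finite set, some density in $\mathscr P_D$ vanishes on it. So Lemma 14 applies. It gives an open set $O_n=O(h_n,2^{-n-2}\epsilon)$, independent of the sample, that includes some $\Xi_t$ with probability at least $1-2^{-n}$.

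Let $C:=\mathbb R\setminus\bigcup_nO_n$ and $f:=\mathbb I_C$. By the Borel–Cantelli lemma, the estimator is almost surely zero for all large $n$. Hence $L(f_t)=0$ for almost every $C$. For such $C$, all $L_n(f_t)$ vanish, so the non-negative estimator is almost surely zero for every $n$.

The expected length of $[0,2]\setminus C$ is at most $\epsilon/2$. So we can choose such a $C$ for which this length is at most $\epsilon$. All the densities are bounded by $1$, which gives $\underline{\mathrm E}(\mathbb I_C)\ge1-\epsilon$. ∎

### A.8 Proof of Proposition 10

Theorem 4 gives $\beta_k\ge c_k$. For the converse, fix $t_0$ and let $Y_0$ be uniform on $[0,1]$. Given $Y_0$, choose all digits of $Y_1,\dots,Y_k$ independently. For $t<t_0$, the digit $Y_l(t)$ is uniform. For $t\ge t_0$, it is uniform on the values other than $Y_0(t)$.

For $t<t_0$, use $f_t:=p_t(Y_0)f(Y_0)$. For $t\ge t_0$, use
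$$
f_t:=\begin{cases}\dfrac{1-m_t^{-1/2}}{1-m_t^{-1}}\,f(Y_0)&\text{if }Y_0(t)\ne0,\\[3mm]\dfrac{\sqrt{m_t}}{k}\displaystyle\sum_{l=1}^kf(Y_l)&\text{if }Y_0(t)=0.\end{cases}
$$
Conditionally on either case, each point used has distribution $P_t$. The two cases contribute expected weights $1-m_t^{-1/2}$ and $m_t^{-1/2}$. So this is a $k$-point scheme.

Let $0\le f\le1$ and $A:=\{x\in[0,1]:f(x)>0\}$. If at least one of $Y_1,\dots,Y_k$ lies in $A$, then $\liminf_tf_t\ge f(Y_0)$. By Lemma 11(i), finitely many indices do not affect $\Delta$. Hence, for every $t_1$,
$$
\Delta(f_t)\le\sup_{t\ge t_1}\mathrm E^{P_t}(f)-\mathrm E\inf_{t\ge t_1}f_t.
$$
Let $t_1\to\infty$. Since $\mathrm E^{P_t}(f)\to\mathrm Ef(Y_0)$, monotone convergence gives
$$
\Delta(f_t)\le\Pr(Y_0\in A,\ Y_1,\dots,Y_k\notin A)=\int_A\big(1-\Pi\mathbb I_A(x)\big)^k\,\mathrm dx,
$$
where $\Pi u(x):=\mathrm E(u(Y_1)\mid Y_0=x)$.

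The operator $\Pi$ is a tensor product over the digits. Its $t$-th factor fixes the constants, and multiplies maps with mean zero by $0$ if $t<t_0$ and by $-1/(m_t-1)$ otherwise. So its $L^2$-norm on maps with mean zero is at most $1/(m_{t_0}-1)$. Writing $\alpha$ for the length of $A$, we find that
$$
\Delta(f_t)\le\alpha(1-\alpha)^k+k\,\|\Pi\mathbb I_A-\alpha\|_2\le c_k+\frac{k}{m_{t_0}-1}.
$$
By Lemma 11(v), the same bound holds for $\beta$. Letting $t_0\to\infty$ gives $\beta_k\le c_k$. ∎
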